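# Greedy Pricing below the Square-Root Barrier in the Linear Valuation Model using Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic pricing in the linear valuation model with continuous contexts, unknown coefficients and an unknown log-concave noise density. Existing regret bounds for nonparametric noise stop at $\sqrt T$, however smooth the noise is. We show that this barrier disappears when one of the seller's price bounds is binding for some customers. For almost every value of such a bound, a tuning-free policy that posts $\log^2T$ random prices and is greedy afterwards has regret $\widetilde O(T^{3/7})$. This exponent is optimal, even for a seller who knows the coefficients. For $\beta$-smooth log-concave noise, $\beta\ge3$, the optimal exponent is $3/(2\beta+1)$, which tends to zero. When no bound binds, the same policy with a longer first epoch has regret $O(\sqrt{T\log T})$, and $\sqrt T$ cannot be improved. A binding bound puts a kink in the optimal price schedule, and a log-concave law cannot imitate that kink.

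## 1 Introduction

A seller who learns demand from sales usually has to pay for information by posting prices that appear suboptimal. We ask how much of this experimentation is needed in the linear valuation model
$$v_t=\theta_0^\top x_t+z_t. \tag{1}$$
The seller sees the context $x_t$, posts a price $p_t\in[p_{\min},p_{\max}]$, and observes only whether $v_t\ge p_t$. Both $\theta_0$ and the law of $z_t$ are unknown.

Bracale et al. (2025) proposed replacing bandwidths and confidence parameters by a shape constraint. Their policy uses only the monotonicity of demand, and has regret $\widetilde O(T^{3/4})$ for Lipschitz noise distributions. Tuned methods do better under more smoothness, but their bounds stop at $\sqrt T$.

There is a structural reason for this. An optimal price is a function of the index $\theta_0^\top x$, so data collected at optimal prices lie on a single curve. Along that curve, a rescaling of $\theta_0$ can be offset by a change in the noise law. The two models then predict the same sales and recommend different prices.

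We show that this confounding fails when a price bound constrains some customers, as a rent cap or a list price does. The optimal price schedule then has a kink. The offsetting noise density would need a jump inside its support, which log-concavity forbids. Greedy prices therefore identify the model by themselves.

**Contribution.** For contexts with a density on a convex body and log-concave noise, we prove the following.

1. If a bound binds, a tuning-free policy that is greedy after $\lceil\log^2T\rceil$ rounds has regret $O(T^{3/7}\log^{8/7}T)$ (Theorem 4.11). To our knowledge, this is the first $o(\sqrt T)$ bound with unknown coefficients and nonparametric noise.
2. Whether or not a bound binds, the same policy with a longer first epoch has regret $O(\sqrt{T\log T})$ (Theorem 4.11). Valuations need not be bounded.
3. If a bound binds and the fit is restricted to a $\beta$-Hölder ball, the regret is $\widetilde O(T^{3/(2\beta+1)})$ (Theorem 4.12).
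4. All these exponents are optimal (Theorem 4.14).

### 1.1 Related Works

Javanmard and Nazerzadeh (2019) obtain logarithmic regret when the noise law is known. For unknown noise, the rate $T^{2/3}$ is attained by Tullii et al. (2024) under a Lipschitz condition and by Xu and Wang (2026) without one. Gong et al. (2026) obtain $T^{(\beta+1)/(2\beta+1)}$ for $\beta$-smooth noise. These works need less from the contexts than we do, and do not assume log-concavity.

The closest work is Chai et al. (2026). They reuse greedy observations under a feature diversity condition similar to ours. They prove the optimal rate $T^{3/(2\beta+1)}$ when $\theta_0$ is *known*, and $T^{\max\{1/2,\,3/(2\beta+1)\}}$ when it is not. Their policy needs bandwidths and a boundary perturbation. A log-concave density is in general no better than locally Lipschitz, which corresponds to $\beta=2$ and the exponent $3/5$.

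Bracale et al., Xu and Wang, and Chai et al. all estimate $\theta_0$ by least squares at uniform prices. This requires valuations to lie in the price range, and then no bound can bind.

| Work | Noise | Regret, up to logarithms |
|---|---|---|
| Bracale et al. (2025) | Lipschitz c.d.f. | $T^{3/4}$ |
| Xu and Wang (2026) | bounded | $T^{2/3}$ |
| Chai et al. (2026) | $\beta$-smooth, regular | $T^{\max\{1/2,\,3/(2\beta+1)\}}$ |
| This work | log-concave | $T^{1/2}$ |
| This work, binding bound | log-concave | $T^{3/7}$ |
| This work, binding bound | log-concave, $\beta$-smooth | $T^{3/(2\beta+1)}$ |

We borrow several ideas. Identification from a kink in an assignment rule is the regression kink design (Card et al., 2015). Here the kink is produced by the learner's own optimization, at a location that must itself be learned. Greedy learning from diverse contexts is studied by Kannan et al. (2018) and Bastani et al. (2021). Our criterion is a multiscale residual statistic in the style of Davies and Kovac (2001) and Dümbgen (2003). Bracale et al. use such a statistic in their proofs, and we minimize it. Our $\sqrt T$ lower bound adapts the uninformative-price argument of Broder and Rusmevichientong (2012).

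### 1.2 Notation

The letters $c,C$ denote positive constants that do not depend on $T$ or on the epoch. The symbols $\lesssim$ and $\asymp$ hide such constants. The dimension $d$ is fixed. We write $[a]$ for the projection of $a$ onto $[p_{\min},p_{\max}]$, and $P\psi=\int\psi\,dP$. Derivatives are taken from the right where necessary, and $dg''$ is the Stieltjes measure of $g''$. An *$h$-net* of an interval is a set that meets each of its closed subintervals of length $h$.

## 2 Problem Setting

In (1), the contexts are i.i.d., the noises are i.i.d., and the two sequences are independent. The intercept is absorbed into $z_t$, which has density $f_0$ and survival function $S_0$. We have $0\le p_{\min}<p_{\max}<\infty$, and the seller observes $y_t=\mathbf 1\{v_t\ge p_t\}$.

We call $u=\theta_0^\top x$ the *index* and $w=p-u$ the *increment*. Let $p^*(u)$ maximize $pS_0(p-u)$ over $[p_{\min},p_{\max}]$. As in Bracale et al. (2025), the regret is
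$$R(T)=\mathbb E\sum_{t=1}^T\Big\{p^*(u_t)S_0\big(p^*(u_t)-u_t\big)-p_tS_0(p_t-u_t)\Big\}.$$

Let $\mathcal S$ be the class of all survival functions with a log-concave density. Let $\mathcal S_\beta(L)\subset\mathcal S$ contain those with $\beta$-Hölder norm at most $L$. For integer $\beta$, this means that the derivative of order $\beta-1$ is Lipschitz.

For $S\in\mathcal S$ with density $f$, the Mills ratio $m_S=S/f$ is nonincreasing on $\{0<S<1\}$. We write $m_0=m_{S_0}$. On that set, the derivative of $pS(p-v)$ in $p$ is $f(p-v)\{m_S(p-v)-p\}$. Hence a price with $0<S(p-v)<1$ is optimal at index $v$ if and only if
$$p=[m_S(p-v)], \tag{2}$$
and it is then the only optimal price.

## 3 Proposed Algorithm

We divide time into consecutive epochs $\mathcal J_1,\mathcal J_2,\dots$ with lengths
$$\tau_{k+1}=\lceil(1+1/\log T)\,\tau_k\rceil .$$
The slow growth gives the range of greedy increments time to correct itself.

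**Estimation of $(\theta_0,S_0)$.** Let $\mathcal A$ be the family of intersections of at most three half-spaces of $\mathbb R^{1+d}$. Let $N_j(A)$ count the rounds $t\in\mathcal J_j$ with $(p_t,x_t)\in A$. Define
$$M_j(\theta,S)=\max_{A\in\mathcal A:\,N_j(A)>0}\ \frac1{\sqrt{N_j(A)}}\,\Big|\sum_{t\in\mathcal J_j:\,(p_t,x_t)\in A}\big\{y_t-S(p_t-\theta^\top x_t)\big\}\Big| .$$

> **Algorithm 1 (Greedy log-concave pricing).** *Input:* $T$, $\tau_1$, $p_{\min}$, $p_{\max}$.
>
> 1. In epoch 1, post independent uniform prices.
> 2. At the end of epoch $k$, choose $(\widehat\theta_k,\widehat S_k)\in\mathbb R^d\times\mathcal S$ whose value of $\max\{M_1,M_k\}$ is within $1$ of the infimum.
> 3. Throughout epoch $k+1$, post $\pi_k(x_t)$, where $\pi_k(x)$ maximizes $p\,\widehat S_k(p-\widehat\theta_k^\top x)$ over $[p_{\min},p_{\max}]$.

Any measurable choice in step 2 is allowed. The policy uses no bandwidth, no confidence radius, and no bound on the parameters.

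### 3.1 Complexity

The policy refits $O(\log^2T)$ times. Each fit is a nonconvex problem, and we do not claim an efficient algorithm for it. Our results are statistical.

## 4 Regret Analysis

We first state the assumptions, then control $\widehat\theta_k$ and $\widehat S_k$, and finally bound the regret. Missing proofs are in the Appendix.

**Assumption 4.1 (Contexts).** The context takes values in a convex body $\mathcal X\subset\mathbb R^d$, on which it has a density between two positive constants. Also $\theta_0\ne0$.

**Assumption 4.2 (Noise).** $S_0\in\mathcal S$. For every context, the purchase probability at the optimal price lies in $(0,1)$. For some context, the optimal price lies in $(p_{\min},p_{\max})$.

Let $V=[\underline u,\bar u]$ be the range of the index, let $w^*(u)=p^*(u)-u$, and let $W=w^*(V)$. By (2), $w^*$ has slopes in $[-1,-c]$, and its inverse is
$$u^*(w)=[m_0(w)]-w .$$
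The function $p^*$ is nondecreasing and is interior somewhere. So we can fix a compact interval $W_1\subset\{0<S_0<1\}\cap(p_{\min}-\bar u,\,p_{\max}-\underline u)$ that contains $W$ in its interior. Put $\phi_0=\log f_0$, and define the finite measure $d\nu=dw-d\phi_0'$ on $W_1$.

**Assumption 4.3 (A binding bound).** For some $\bar p\in\{p_{\min},p_{\max}\}$, the function $m_0-\bar p$ takes both signs on $W$. Near the point $w_0$ where $m_0(w_0)=\bar p$, we have $|\phi_0'(w)-\phi_0'(w_0)|\le C|w-w_0|$.

The first sentence says that the bound strictly constrains some customers and is slack for others. The second holds for every $\bar p$ under Gaussian or logistic noise. For an arbitrary log-concave density it holds for almost every $\bar p$, because $\phi_0'$ is differentiable almost everywhere and $m_0$ is locally Lipschitz.

The assumption implies that $m_0'(w_0)<0$, and hence that $w_0$ is unique. Indeed, $m_0'=-1-m_0\phi_0'$, and concavity gives $m_0(w)\le\int_0^\infty e^{t\phi_0'(w)}dt$. If $m_0'(w_0)=0$, equality holds at $w_0$. The tail is then exponential and $m_0$ is constant on $[w_0,\infty)$, which contradicts the change of sign.

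Consequently $u^*$ is exactly affine on one side of $w_0$, which we call the *binding side*. For some affine $\ell_0$ and some $\delta_0\ne0$,
$$u^*(w)=\ell_0(w)+\delta_0(w-w_0)_++O(|w-w_0|^2). \tag{3}$$

We consider two regimes.

- **Regime A:** Assumptions 4.1–4.3 hold and $\log^2T\le\tau_1\le\sqrt T$.
- **Regime B:** Assumptions 4.1–4.2 hold and $\tau_1=\lceil\sqrt{T\log T}\rceil$.

Put $\rho_k=(\log T)/\tau_k$. In both regimes $\rho_k\to0$ and $\rho_{k-1}/\rho_k\to1$, uniformly in $k$. Throughout, $T$ is sufficiently large. Constants depend on $f_0$ only through bounds on $f_0$, $S_0$ and $1-S_0$ over $W_1$, and through the constants and margins in the conditions above.

### 4.1 Estimation of $\theta_0$

For a candidate $(\theta,S)$, write
$$\theta=(1+\gamma)\theta_0+e\quad(e\perp\theta_0),\qquad g(w)=S^{-1}(S_0(w))-w .$$
Thus $\gamma$ is the error in scale, $e$ the error in direction, and $g$ the error in the noise quantiles. Define
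$$G(p,x)=S(p-\theta^\top x)-S_0(w),\qquad \Gamma(p,x)=g(w)+\gamma u+e^\top x,$$
$$\Delta(w)=|g(w)|+|g'(w)|+|\gamma|+\|e\| .$$
A subscript $k$ refers to the $k$-th fit.

The first result makes the problem partially linear. It also turns log-concavity into a one-sided bound on a third derivative.

**Proposition 4.4.** *Let $S\in\mathcal S$ have density $f$, and let $a$ be the value of $f$ at the median. Then $f\le2a$, and on $W_1$*
$$a(1+g')\asymp1,\qquad a|g''|\le C,\qquad a\,dg''\ge-C\,d\nu .$$
*For $w\in W_1$, $G$ has the sign of $\Gamma$ and $|G|\ge c\min\{1,a|\Gamma|\}$. The constants do not depend on $(\theta,S)$.*

Let $P_j$ be the law of $(p_t,x_t)$ in epoch $j$, given the earlier epochs.

**Lemma 4.5.** *There is an event $\mathcal E$ of probability at least $1-2/T$ on which the following hold for every fit $k$, every $j\in\{1,k\}$ and every $A\in\mathcal A$.*

*(i) $|P_j(G_k\mathbf 1_A)|\le C\sqrt{\rho_j}$.*

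*(ii) If $P_j(A)\ge C\rho_j$ and $A\cap\operatorname{supp}P_j$ is connected, then this set contains a point where $|G_k|\le C\sqrt{\rho_j/P_j(A)}$.*

All statements about fits below hold on $\mathcal E$.

**Lemma 4.6 (Warm start).** *Every fit satisfies $a\asymp1$, $\|\widehat\theta_k-\theta_0\|\le C\sqrt{\rho_1}$ and $\sup_{W_1}\Delta_k\le C\rho_1^{1/5}$. In particular, $\Delta_k$ is $C$-Lipschitz on $W_1$, and $|G_k|\asymp|\Gamma_k|$ for $w\in W_1$.*

**Lemma 4.7 (Greedy prices).**

*(i) $|\pi_k(x)-p^*(u)|\le C\Delta_k(w^*(u))$, and posting $\pi_k(x)$ loses at most $C\Delta_k(w^*(u))^2$ in expected revenue.*

*(ii) $\pi_k$ is continuous. There is $\omega_k:V\to W_1$ with slopes in $[-1,-c]$ such that $|\pi_k(x)-u-\omega_k(u)|\le C\|e_k\|$.*

The next lemma says that $g$ can neither oscillate nor imitate a kink.

**Lemma 4.8.** *Let $I=[w-8h,w+8h]$, suppose that $dg''\ge-C\,d\nu$ on $I$, and put $\Lambda=h^2\nu(I)$. Let $\ell$ be affine.*

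*(a) If $g\ge\ell+\eta$ on one $h$-net of $I$ and $g\le\ell-\eta$ on another, then $\eta\le C\Lambda$.*

*(b) If $|g-\ell-\delta(\cdot-w)_+|\le\varepsilon$ on an $h$-net of $I$, then $|\delta|+|g'(w)-\ell'|\le C(\varepsilon+\Lambda)/h$.*

*Proof.* Subtract $\ell$ from $g$, and add the threefold integral of $C\,d\nu$ from the left end of $I$. The addition changes $g$ by $O(\Lambda)$ and $g'$ by $O(\Lambda/h)$, and it makes $g'$ convex.

(a) If $\eta>C\Lambda$, the modified $g$ has signs $+,-,+,-$ at four increasing points. Then $g'$ has signs $-,+,-$ at three increasing points, which contradicts convexity.

(b) Put $\zeta=(\varepsilon+\Lambda)/h$. Apply the mean value theorem to net points in $[w,w+h]$ and $[w+2h,w+3h]$, then to net points in $[w+4h,w+5h]$ and $[w+6h,w+7h]$. Do the same on the left. This gives $t_1<t_2\le w\le t_3<t_4$ with $t_2-t_1\ge h$ and $t_4-t_3\ge h$. We have $g'=O(\zeta)$ at $t_1,t_2$ and $g'=\delta+O(\zeta)$ at $t_3,t_4$.

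A convex function lies above each secant line outside the secant's interval. Hence $g'\ge-C\zeta$ to the right of $t_2$, and $g'\ge\delta-C\zeta$ to the left of $t_3$. Evaluating at $t_3$ and $t_2$ gives $|\delta|\le C\zeta$. Finally, $-C\zeta\le g'(w)\le\max\{g'(t_2),g'(t_3)\}\le C\zeta$. ∎

Along nearly optimal prices, $\Gamma\approx g(w)+\gamma u^*(w)+e^\top x$. Part (a) controls $e$. Part (b), together with the kink (3), controls $\gamma$.

**Theorem 4.9.** *Let $k\ge2$. In Regime A, $|\gamma_k|\le C\rho_k^{2/7}$ and $\|e_k\|\le C\rho_k^{3/7}$. In Regime B, $|\gamma_k|\le C\sqrt{\rho_1}$ and $\|e_k\|\le C\rho_k^{5/12}$.*

### 4.2 Estimation of $S_0$ from greedy prices

The increments posted in one epoch may fail to cover $W$. We show that the uncovered part contracts by a constant factor at each refit, down to the statistical resolution. This gives the following bound.

**Theorem 4.10.** *In both regimes, for $k\ge2$,*
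$$\mathbb E_x\,\Delta_k(w^*(u))^2\le C\big(\rho_k^{4/7}+\gamma_k^2+\rho_k^{-2/7}\|e_k\|^2\big).$$

### 4.3 Regret Upper Bound

**Theorem 4.11.** *The regret of Algorithm 1 satisfies*
$$R(T)\le\begin{cases}C\big(\tau_1+T^{3/7}\log^{8/7}T\big)&\text{in Regime A},\\[2pt] C\sqrt{T\log T}&\text{in Regime B}.\end{cases}$$

*Proof.* The first two epochs and the event $\mathcal E^c$ cost $O(\tau_1)$. Since $\tau_{k+1}-\tau_k\le2\tau_k/\log T$, every epoch has length at most $3T/\log T$. Summing a geometric series gives, for fixed $\alpha\in(0,1)$,
$$\sum_k\tau_{k+1}\rho_k^\alpha\lesssim(\log T)^{1+\alpha}(T/\log T)^{1-\alpha}=T^{1-\alpha}\log^{2\alpha}T. \tag{4}$$
Combine Lemma 4.7(i) with Theorems 4.9 and 4.10. In Regime A, a round of epoch $k+1$ costs $O(\rho_k^{4/7})$, and (4) gives the claim. In Regime B it costs $O(\rho_1+\rho_k^{23/42})$. The total is then $O(\tau_1+T\rho_1)+\widetilde O(T^{19/42})$. ∎

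**Theorem 4.12.** *In Regime A, suppose that $S_0\in\mathcal S_\beta(L)$ with $\beta\ge3$. Run Algorithm 1 with $\mathcal S_\beta(L)$ in place of $\mathcal S$. Then*
$$R(T)\le C\big(\tau_1+T^{3/(2\beta+1)}\log^2T\big).$$

**Remark 4.13 (The seller need not know the regime).** Start with $\tau_1=\lceil T^{3/7}\rceil$. Continue if
$$\big|m_{\widehat S_1}\big(\pi_1(x_t)-\widehat\theta_1^\top x_t\big)-\pi_1(x_t)\big|>1/\log T$$
for some $t\in\mathcal J_1$. Otherwise restart with $\tau_1=\lceil\sqrt{T\log T}\rceil$. By Lemma 4.6 and the proof of Lemma 4.7, the left side equals $|m_0(w^*(u_t))-p^*(u_t)|+O(\rho_1^{1/5})$. The main term vanishes if no bound binds. Otherwise it exceeds a constant for a positive fraction of contexts. This single policy therefore has regret $\widetilde O(T^{3/7})$ under Assumption 4.3, and $\widetilde O(\sqrt T)$ when no bound binds.

### 4.4 Regret Lower Bound

**Theorem 4.14.** *Fix an instance with Gaussian noise that satisfies Assumptions 4.1 and 4.2.*

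*(a) Let $\beta\ge3$, and let $L$ exceed the $\beta$-Hölder norm of $S_0$. Every policy, even one that knows $\theta_0$, has regret at least $cT^{3/(2\beta+1)}$ for some noise law in $\mathcal S_\beta(L)$.*

*(b) If the optimal price is interior for every context, every policy has regret at least $c\sqrt T$ for some instance with log-concave noise.*

*These instances keep the context law and the price range. They satisfy Assumptions 4.1 and 4.2, and Assumption 4.3 if the Gaussian instance does, with constants independent of $T$.*

Taking $\beta=3$ in (a) shows that the exponent $3/7$ is optimal.

## 5 Conclusions

With continuous contexts, log-concavity is enough for a tuning-free policy to attain the optimal regret exponent. That exponent is $1/2$ when optimal prices are interior and $3/7$ when a bound binds. In the second case, not knowing $\theta_0$ costs at most logarithmic factors, and almost no experimentation is needed.

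Three questions remain open. They are whether the fit can be computed efficiently, whether maximum likelihood can replace the multiscale criterion, and how the optimal regret depends on $d$.

## A Missing Proofs

### A.1 Proof of Proposition 4.4

The function $\lambda=f\circ S^{-1}$ on $(0,1)$ has the nonincreasing derivative $-(\log f)'\circ S^{-1}$, so it is concave (Bobkov, 1996). It is positive and $\lambda(1/2)=a$. Therefore
$$2a\min(t,1-t)\le\lambda(t)\le2a,\qquad|\lambda'(t)|\le\frac{\lambda(t)}{\min(t,1-t)}. \tag{5}$$
Thus $\xi=a/\lambda$ is convex, and $\xi$, $1/\xi$ and $\xi'$ are bounded on $S_0(W_1)$. Differentiating $S(w+g(w))=S_0(w)$ gives
$$a(1+g')=f_0\,\xi(S_0),\qquad ag''=f_0'\,\xi(S_0)-f_0^2\,\xi'(S_0).$$
On differentiating once more, every term is a bounded multiple of $d\nu$, except $f_0^2\,d\{-\xi'(S_0)\}$. This term is nonnegative, because $\xi'$ increases and $S_0$ decreases.

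Finally, $G=S(w+g(w)-\Gamma)-S(w+g(w))$. By (5), $f\ge ca$ as long as $S$ stays in a fixed neighborhood of $S_0(W_1)$. This proves the claims about $G$. ∎

### A.2 Proof of Lemma 4.5

Given the past, the observations of epoch $j$ are i.i.d. Let $\widehat P_j$ be their empirical law. Intersections of at most four half-spaces form a VC class, and they cut out at most $T^C$ subsets of any $2T$ points.

Hoeffding's inequality, applied given the prices and contexts, and a union bound give $M_j(\theta_0,S_0)\le C\sqrt{\log T}$ with probability at least $1-T^{-2}$. With the same probability, the relative VC inequality (Boucheron et al., 2005, Theorem 5.1) gives
$$|\widehat P_j(B)-P_j(B)|\le C\Big(\sqrt{\rho_jP_j(B)}+\rho_j\Big) \tag{6}$$
for all sets $B$ in the class. Let $\mathcal E$ be the event that both bounds hold in all completed epochs.

The truth is a candidate in step 2. So on $\mathcal E$ we have $M_j(\widehat\theta_k,\widehat S_k)\le C\sqrt{\log T}$ for $j\in\{1,k\}$. Subtracting the two residual sums gives
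$$|\widehat P_j(G_k\mathbf 1_A)|\le C\sqrt{\rho_j\widehat P_j(A)}. \tag{7}$$
Each $S(p-\theta^\top x)$ is a mixture of indicators of half-spaces, so (6) and (7) give (i).

In (ii), the continuous function $G_k$ either vanishes somewhere on the set or has a constant sign there. In the second case use (7), noting that $\widehat P_j(A)\ge P_j(A)/2$ by (6). ∎

### A.3 Proof of Lemma 4.6

Put $b=\widehat\theta_k-\theta_0$, so that $\Gamma=g(w)+b^\top x$. Let $h=\rho_1^{1/5}$. By Assumption 4.2, there are a fixed interval $I_0\subset W$ and a ball in $\mathcal X$, with center $x_0$ and radius $r_0$, such that $w+\theta_0^\top x$ is a feasible price for all $w\in I_0$ and all $x$ in the ball.

*A first bound.* Let $I\subset I_0$ have length $h$. The two sets
$$\{w\in I,\ \pm b^\top(x-x_0)\ge r_0\|b\|/2\}$$
have $P_1$-mass at least $ch$. By Lemma 4.5(ii) and Proposition 4.4, each contains a point where $a|\Gamma|\le Ch^2$.

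So on every such $I$, the function $a(g+b^\top x_0)$ takes a value at least $\eta$ and a value at most $-\eta$, where $\eta=ar_0\|b\|/2-Ch^2$. Since $a|g''|\le C$, a second divided difference gives $\eta\le Ch^2$. Hence $a\|b\|\le Ch^2$.

Under $P_1$, the density of $w$ is bounded below on $W_1$. Lemma 4.5(ii) now gives $a|g|\le Ch^2$ on an $h$-net of $W_1$. Using $a|g''|\le C$ again, we get $a|g'|\le Ch$ and $a|g|\le Ch^2$ on all of $W_1$. As $a(1+g')\asymp1$, it follows that $a\asymp1$. Thus $\Delta\le Ch$ and $|\Gamma|\le Ch^2$ for $w\in W_1$.

*The parametric bound.* Assume $b\ne0$ and let $A_\pm=\{\pm b^\top(x-x_0)\ge0\}$. The sub-density of $w$ on $A_\pm$ is
$$q_\pm(w)=\frac{\mathbb P(x\in A_\pm,\ p_{\min}-w\le u\le p_{\max}-w)}{p_{\max}-p_{\min}} .$$
It has bounded variation and is bounded below on $I_0$. Therefore
$$\psi=\mathbf 1\{w\in I_0\}\Big(\frac{\mathbf 1_{A_+}}{q_+(w)}-\frac{\mathbf 1_{A_-}}{q_-(w)}\Big)$$
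is an integral of indicators of sets in $\mathcal A$ against a signed measure of bounded total variation. Lemma 4.5(i) gives $|P_1(G\psi)|\le C\sqrt{\rho_1}$.

By (5), $G=f(w+g(w))\,\Gamma+O(h^4)$, with $f(w+g(w))\asymp1$. Also, $\psi$ is orthogonal to every function of $w$. Hence
$$P_1(G\psi)=\int_{I_0}f(w+g(w))\big\{\mathbb E(b^\top x\mid w,A_+)-\mathbb E(b^\top x\mid w,A_-)\big\}dw+O(h^4).$$
The difference in braces is at least $c\|b\|$. Since $h^4\le\sqrt{\rho_1}$, we obtain $\|b\|\le C\sqrt{\rho_1}$. ∎

### A.4 Proof of Lemma 4.7

Write $S=\widehat S_k$. By Lemma 4.6, $f\le C$ and $|S-S_0|=o(1)$ on $W_1$. So $S$ stays away from $0$ and $1$ on a fixed neighborhood of $W_1$. There, (5) gives $m_S'=-1+S\lambda'(S)/\lambda(S)\in[-C_0,0]$.

We also have $m_S(w+g(w))=(1+g'(w))m_0(w)$. Hence
$$\varepsilon:=|m_S(p^*-\widehat\theta_k^\top x)-m_0(w^*)|\le C\Delta_k(w^*).$$
Near $p^*$, the map $p\mapsto p-[m_S(p-\widehat\theta_k^\top x)]$ is continuous with slope at least one. Its absolute value at $p^*$ is at most $\varepsilon$. So it has a zero within $\varepsilon$ of $p^*$, and by (2) this zero is $\pi_k(x)$.

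If $|m_0(w^*)-p^*|>\varepsilon$, both Mills ratios are projected onto the same bound, and $\pi_k(x)=p^*$. Otherwise the true revenue has derivative $O(\varepsilon)$ at $p^*$ and a bounded second derivative nearby, so the loss is $O(\varepsilon^2)$. This proves (i).

By (2), the greedy price is a function of the fitted index with slopes in $[0,C_0/(1+C_0)]$. Let $u+\omega_k(u)$ be its value at the fitted index $(1+\gamma_k)u$. Since $\gamma_k=o(1)$, part (ii) follows. ∎

### A.5 Proofs of Theorems 4.9 and 4.10

**The law of the index.** Let $q$ be the density of $u$. By the Brunn–Minkowski inequality, $q$ is comparable to the $(d-1)$-th power of a nonnegative concave function on $V$. So, for each fixed $\delta>0$,
$$q(u')\ge c_\delta\,q(u)\quad\text{if}\quad u'-\underline u\ge\delta(u-\underline u)\ \text{ and }\ \bar u-u'\ge\delta(\bar u-u). \tag{8}$$
In particular, a subinterval of an interval $I\subset V$ with relative length at least $\delta$ carries at least a fixed fraction of the mass of $I$.

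Let $\mu(u,h)=\mathbb P(|u_t-u|\le h)$. For small $h$, we have $ch^d\le\mu(u,h)\le Ch$ and $\mu(u,h)\ge chq(u)$. Define the resolution $r_k(u)$ as the solution of
$$r^4\mu(u,r)=\rho_k .$$
Then $c\rho_k^{1/5}\le r_k(u)=o(1)$ and $r_{k-1}(u)\le(1+o(1))r_k(u)$. On compact subsets of the interior of $V$, $r_k(u)\asymp\rho_k^{1/5}$.

**The induction.** Fix a nondegenerate compact interval $W_0$ in the interior of $W$. In Regime A, let it contain $w_0$ in its interior. We prove by induction that
$$\|e_k\|\le\rho_k^{1/4},\qquad\sup_{W_0}\Delta_k\le\rho_k^{1/6}. \tag{9}$$
For $k=1$ this follows from Lemma 4.6. Assume it for $k-1$. Write $\omega=\omega_{k-1}$, and drop the subscript $k$ elsewhere. Note that $\omega-w^*=o(1)$ uniformly.

In epoch $k$ the increment is $\omega(u)+O(\rho^{1/4})$. Let $I\subset\omega(V)$ be an interval of length at least $c\rho^{1/5}$. Let $A$ be the set of contexts for which $\omega(u)$ lies in the middle half of $I$, possibly intersected with a half-space. If $\mathbb P(A)>0$, Lemmas 4.5(ii) and 4.6 give some $x\in A$ whose increment $w$ satisfies
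$$w\in I,\qquad|g(w)+\gamma u+e^\top x|\le C\sqrt{\rho/\mathbb P(A)}. \tag{10}$$
When $\mathbb P(A)<C\rho$, this holds simply because $\Gamma$ is bounded.

**Step 1: direction and scale.** Consider a window in $W_0$ of length $O(h)$, where $\rho^{1/5}\le h=o(1)$. There is a ball in $\mathcal X$ of fixed radius $r_0$ whose center $x_0$ has $\omega(\theta_0^\top x_0)$ in the window.

Apply (10) to intervals of length $h$, with the half-spaces $\pm e^\top(x-x_0)\ge r_0\|e\|/2$. As $e\perp\theta_0$, the resulting sets have mass at least $ch$. We obtain two $h$-nets of the window, on which respectively
$$\mp\{g(w)+\gamma u+e^\top x_0\}\ge r_0\|e\|/2-C\sqrt{\rho/h}. \tag{11}$$

In Regime B, Lemma 4.6 gives $|\gamma|\le C\sqrt{\rho_1}\le C\rho^{1/4}$. Take $h=\rho^{1/6}$. By the pigeonhole principle, some window of length $16h$ has $\nu$-measure $O(h)$. On it, $u$ varies by $O(h)$. Lemma 4.8(a) and (11) give
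$$\|e\|\lesssim\sqrt{\rho/h}+h^3+|\gamma|h\lesssim\rho^{5/12}.$$

In Regime A, take $h=\rho^{1/7}$, so that $\sqrt{\rho/h}=h^3$. By Assumption 4.3, $\nu([w_0-16h,w_0+16h])=O(h)$. By (9) and Lemma 4.7(i), contexts with increments in this interval satisfy
$$u=u^*(w)+O(\rho^{1/6}). \tag{12}$$
On the binding side $u^*$ is affine. So Lemma 4.8(a) and (11), applied on that side, give
$$\|e\|\lesssim h^3+|\gamma|\rho^{1/6}.$$
Next apply (10) without a half-space. By (3) and (12), on an $h$-net of $[w_0-8h,w_0+8h]$,
$$|g(w)+\gamma\ell_0(w)+\gamma\delta_0(w-w_0)_+|\lesssim h^3+|\gamma|(\rho^{1/6}+h^2).$$
Lemma 4.8(b) yields $|\gamma|\lesssim h^2+|\gamma|(\rho^{1/42}+h)$. The last factor is $o(1)$. Therefore $|\gamma|\lesssim h^2$, and then $\|e\|\lesssim h^3$.

These are the bounds of Theorem 4.9. In both regimes, $|\gamma|\lesssim\rho^{1/4}$ and $\|e\|\lesssim\rho^{2/5}$.

**Step 2: accuracy at the posted increments.** Fix $u\in V$ and put $r=r_k(u)$. The image of $V\cap[u-r,u+r]$ under $\omega$ contains two intervals whose lengths and separation are of order $r$. By (8) and (10), each contains a point $w$ with
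$$|g(w)+\gamma u|\lesssim\sqrt{\rho/\mu(u,r)}+|\gamma|r+\|e\|\lesssim r^2 .$$
The mean value theorem and $|g''|\le C$ give
$$\Delta_k(\omega(u))\le Cr_k(u). \tag{13}$$
In particular $\Delta_k\le C\rho^{1/5}$ on $W_0$. This proves (9) for $k$, and completes the proof of Theorem 4.9.

**Step 3: the posted increments nearly cover $W$.** Let $w_+=w^*(\underline u)=\max W$, and define the shortfall $s_k=(w_+-\omega_k(\underline u))_+$.

Let $w=w^*(u')\in W$. Then $u'-\underline u\ge w_+-w$, so Lemma 4.7 gives
$$\omega_k(\underline u)\ge\omega_k(u')+c(u'-\underline u)\ge w-C\Delta_k(w)+c(w_+-w).$$
Choose $w=w_+-s_{k-1}$. This point equals $\omega(u'')$ for some $u''=\underline u+o(1)$. By (8), $r_k(u'')\le Cr_k(\underline u)$. So (13) gives $\Delta_k(w)\le Cr_k(\underline u)$, and
$$s_k\le(1-c)s_{k-1}+Cr_k(\underline u).$$
Lemmas 4.6 and 4.7 give $s_1\le Cr_1(\underline u)$. Since $r_{k-1}\le(1+o(1))r_k$, it follows that $s_k\le Cr_k(\underline u)$ for all $k$. The same argument applies at $\bar u$.

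**Step 4: integration.** Fix a large constant $C_1$. Call $u$ *inner* if $u-\underline u\ge C_1r_k(\underline u)$ and $\bar u-u\ge C_1r_k(\bar u)$.

Consider first the non-inner indices near one endpoint, and let $r$ be the resolution at that endpoint. Step 3 and the Lipschitz property of $\Delta$ give $\Delta(w^*(u))\le Cr$ there. These indices have mass $O(\rho/r^4)$. They therefore contribute $O(\rho/r^2)=O(\rho^{3/5})$ to $\mathbb E_x\Delta^2$.

Now let $u$ be inner, let $D$ be its distance to the boundary of $V$, and put $w=w^*(u)$. By Step 3 and the slope bounds on $w^*$ and $\omega$, the interval $[w-cD,w+cD]$ lies in $\omega(V)$. Moreover, every $u'$ in its preimage satisfies the condition in (8) with a fixed $\delta$.

Fix $K$, and let $c'\rho^{1/5}\le h\le cD/K$, where $c'>0$ is any fixed constant. By (10), there is a number $b_0=O(|\gamma|)$ such that
$$|g-b_0|\lesssim\sqrt{\frac{\rho}{hq(u)}}+|\gamma|h+\|e\|\quad\text{on an $h$-net of }[w-Kh,w+Kh]. \tag{14}$$
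Take $K=8$. Lemma 4.8(b) with $\delta=0$ bounds $g'(w)$. Then $|g''|\le C$ and the nearest net point bound $g(w)$. Together these give
$$q(u)\Delta(w)^2\lesssim\frac\rho{h^3}+h^2\nu([w-8h,w+8h])^2+\gamma^2+\frac{\|e\|^2}{h^2}. \tag{15}$$

It remains to choose $h$. Define the truncated maximal function
$$\nu^*(w)=\min\Big\{\rho^{-1/5},\ \sup_{t>0}\frac{\nu([w-t,w+t])}t\Big\}\ge1 .$$
The Hardy–Littlewood inequality says that $\{\nu^*>s\}$ has Lebesgue measure at most $C/s$. Hence $\int_W(\nu^*)^{6/7}\le C$.

Put $h_0=\rho^{1/7}(\nu^*)^{-2/7}\ge\rho^{1/5}$ and $h=\min\{h_0,cD/8\}$. The second term in (15) is at most $Ch_0^4(\nu^*)^2=C\rho/h_0^3$. When the truncation in $\nu^*$ is active, this uses $\nu(W_1)\le C$. Since $D\gtrsim\rho^{1/5}$ for inner indices,
$$\int\frac{\rho}{h^3}\,du\lesssim\rho^{4/7}+\rho^{3/5},\qquad\int\frac{du}{h^2}\lesssim\rho^{-2/7}+\rho^{-1/5}.$$
Integrating (15) proves Theorem 4.10. ∎

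### A.6 Proof of Theorem 4.12

The preceding proofs use only that the fitted class lies in $\mathcal S$ and contains $S_0$, so they still apply. In addition, $g$ now has bounded $\beta$-Hölder norm on $W_1$, because the fitted density is bounded below there.

Let $n=\lceil\beta\rceil$. On a window of length $O(h)$, $g$ is within $O(h^\beta)$ of its Taylor polynomial of degree $n-1$. Lagrange interpolation therefore gives the following fact. If $\ell$ is affine and $|g-\ell|\le\varepsilon$ at $n$ points of the window with spacings of order $h$, then on the whole window
$$|g-\ell|+h|g'-\ell'|\lesssim\varepsilon+h^\beta. \tag{16}$$

*Direction and scale.* Take $h=\rho^{1/(2\beta+1)}$, so that $\sqrt{\rho/h}=h^\beta$ and $\rho^{1/6}=o(h)$. On the binding side of $w_0$, choose $n+1$ points alternately from the two nets in (11), with spacings of order $h$. The $n$-th divided difference has alternating weights and annihilates polynomials of degree $n-1$. With (12), it gives $\|e\|\lesssim h^\beta+|\gamma|\rho^{1/6}$.

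Let $\ell_1$ be the affine extension of $u^*$ from the binding side. By (10), (12) and (16),
$$|g+\gamma\ell_1|\lesssim h^\beta+|\gamma|\rho^{1/6}$$
on both sides of $w_0$, within distance $O(h)$. Apply (10) on the other side, at a distance of order $h$ from $w_0$, where $|u^*-\ell_1|\asymp h$. We obtain $|\gamma|h\lesssim h^\beta+|\gamma|\rho^{1/6}$. Hence $|\gamma|\lesssim h^{\beta-1}$ and $\|e\|\lesssim h^\beta$.

*Integration.* For $u\in V$, define $h_u$ by $h_u^{2\beta}\mu(u,h_u)=\rho$. Then $h\lesssim h_u=o(1)$. Suppose that $u$ is within $C_1r$ of an endpoint with resolution $r$. Then
$$(C_1r)^{2\beta}\mu(u,C_1r)\lesssim r^{2\beta-4}\rho=o(\rho),$$
so $h_u\ge C_1r$. Thus, for every $u$, the point $u'$ obtained by moving $u$ a distance $h_u$ towards the midpoint of $V$ is inner. By (8), $h_uq(u')\gtrsim\mu(u,h_u)$.

Apply (14) at $u'$, with $K=2n$ and a mesh equal to a small multiple of $h_u$. Its right side is $O(h_u^\beta)$. By (16), $\Delta(w^*(u))\lesssim h_u^{\beta-1}$. Consequently
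$$\mathbb E_x\Delta(w^*(u))^2\lesssim\int_Vq(u)\,h_u^{2\beta-2}\,du\lesssim\int_V\frac{\rho}{h_u^3}\,du\lesssim\rho^{(2\beta-2)/(2\beta+1)} .$$
Lemma 4.7(i) and (4) finish the proof. ∎

### A.7 Proof of Theorem 4.14

In all the instances below, $f$, $S$ and $1-S$ are bounded below over the feasible increments. Also, $m_S(p-v)-p$ has slopes in $[-C,-1]$ as a function of $p$. So a price loses at least a constant times its squared distance from the optimal price. The Kullback–Leibler divergence between two sale outcomes is at most a constant times the squared difference of their means.

**(a)** We use Assouad's method. Fix a compact interval in the interior of $W$ on which $m_0\in(p_{\min},p_{\max})$. Let $h=T^{-1/(2\beta+1)}$. Place in this interval a number of order $1/h$ of disjoint cells of length $h$, with centers $w_j$.

Let $\Phi$ be smooth and supported in $(-1/2,1/2)$, with $\Phi'=1$ on $[-1/4,1/4]$. For signs $\sigma_j$ and a small constant $\epsilon$, put
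$$S_\sigma(w)=S_0(w)+\epsilon h^\beta\sum_j\sigma_j\Phi\big((w-w_j)/h\big).$$
The second derivative of the log-density changes by $O(\epsilon)$, so it stays negative and bounded. Thus $S_\sigma\in\mathcal S_\beta(L)$. The set $W$ and a neighborhood of $w_0$ are unchanged, so the assumptions are preserved uniformly.

Consider the contexts with $|w^*(u)-w_j|\le h/4$, where $w^*$ and $p^*$ refer to the Gaussian instance. They have mass of order $h$. For them, $\sigma_j(m_{S_\sigma}-m_0)(w^*(u))\ge c\epsilon h^{\beta-1}$. The optimal price under $S_\sigma$ therefore differs from $p^*(u)$ by at least $c\epsilon h^{\beta-1}$, in the direction $\sigma_j$.

Flipping $\sigma_j$ changes the law of the history by a divergence of at most $C\epsilon^2h^{2\beta}\mathbb E_\sigma N_j$, where $N_j$ counts the increments in cell $j$. Since $\sum_jN_j\le T$, the average divergence over $j$ and $\sigma$ is at most $C\epsilon^2$. By Pinsker's inequality, the average total variation distance is at most $1/2$ for small $\epsilon$.

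The context $x_t$ is independent of the past. So in each round, averaging over $\sigma$, there is a probability of at least $c$ that the context belongs to one of these groups and $\sigma_j(p_t-p^*(u_t))\le0$. The average regret is therefore at least $cT\epsilon^2h^{2\beta-2}\asymp T^{3/(2\beta+1)}$.

**(b)** Now $u^*(w)=m_0(w)-w$ is smooth on $W$. Extend it to a smooth, compactly supported function $\chi$. With $\gamma=T^{-1/4}$, define a second instance by
$$\theta=(1+\gamma)\theta_0,\qquad S\big(w-\gamma\chi(w)\big)=S_0(w).$$
The second derivative of the log-density changes by $O(\gamma)$, so $S\in\mathcal S$.

For this instance, $\Gamma=\gamma\{\chi(w^*(u))-\chi(w)\}$. The two purchase probabilities thus differ by at most $C\gamma|p-p^*(u)|$. If $R_0$ is the regret in the Gaussian instance, the divergence between the two histories is at most $C\gamma^2R_0$.

On the other hand, $\chi'\le-1$ on $W$, so
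$$m_S(p^*-\theta^\top x)=\{1-\gamma\chi'(w^*)\}\,p^*\ge(1+\gamma)p^* .$$
The optimal price in the second instance therefore exceeds $p^*(u)$ by at least $c_1\gamma$, for some constant $c_1>0$.

Suppose that $R_0\le\epsilon\sqrt T$. In the Gaussian instance, the expected fraction of rounds with $p_t>p^*(u_t)+c_1\gamma/2$ is then at most $C\epsilon$. By Pinsker's inequality, it is at most $C\epsilon+C\sqrt\epsilon\le1/2$ in the second instance, for small $\epsilon$. The regret there is at least $cT\gamma^2=c\sqrt T$. ∎
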